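# Convergence and divergence theorems for the orbits of asymptotically k-strict pseudo-contractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $0<k<1$. We show that a nonempty bounded closed convex set $C$ in a real Hilbert space is compact if and only if the Cesàro means of all orbits of all asymptotically $k$-strict pseudo-contractions of $C$ converge weakly. If $C$ is not compact, every sequence in a suitable noncompact convex subset is the projection of an orbit onto the fixed point set of a mapping all of whose iterates are $k$-strict pseudo-contractions. The modified Mann iteration can diverge for such a mapping when its parameters are small.

Opial's theorem also fails for asymptotically $k$-strict pseudo-contractions, if no summability is imposed on $k_n-1$. The weak cluster set of a bounded asymptotically regular orbit has diameter at most $\sqrt k$ times that of the orbit, and this bound is attained up to a factor of $6$. In finite dimensions, by contrast, bounded orbits approach a convex set on which some power of the mapping is an isometry. Finally, every uniformly bounded, equi-Lipschitz sequence of mappings on a bounded closed convex set dilates to the iterates of one asymptotically $k$-strict pseudo-contraction.

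*MSC:* 47H09; 47H10; 47H25

*Keywords:* Asymptotically $k$-strict pseudo-contraction; Nonlinear ergodic theorem; Asymptotic regularity; Mann iteration; Dilation

## 1. Introduction

In what follows $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. For $0\le k<1$, a mapping $S:C\to H$ is a *$k$-strict pseudo-contraction* [1] if

$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2,\qquad x,y\in C. \tag{1.1}$$

Following Qihou [2], $T:C\to C$ is an *asymptotically $k$-strict pseudo-contraction* if there are numbers $k_n\ge1$ with $k_n\to1$ and

$$\|T^nx-T^ny\|^2\le k_n^2\|x-y\|^2+k\|(I-T^n)x-(I-T^n)y\|^2,\qquad x,y\in C,\ n\ge1. \tag{1.2}$$

We shorten these names to *$k$-strict* and *asymptotically $k$-strict*. The case $k=0$ of (1.2) gives the asymptotically nonexpansive mappings of Goebel and Kirk [3].

Fixed points of such mappings are usually approximated by Schu's modified Mann iteration [4],

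$$x_n=\alpha_{n-1}x_{n-1}+(1-\alpha_{n-1})T^nx_{n-1},\qquad n\ge1. \tag{1.3}$$

Kim and Xu [5] carried its convergence theory over to $k>0$, and Qin, Cho, Kang and Shang [6] treated finite families. An equilibrium problem was then added.

**Theorem 1.1** (Kumam, Petrot and Wangkeeree [7]). *Suppose that $T_1,\dots,T_N:C\to C$ are asymptotically $k$-strict with $\sum(k_n-1)<\infty$. Let $J_r$ be the resolvent of a bifunction satisfying (A1)–(A4) of [7], and suppose that some common fixed point solves its equilibrium problem. For $n=(h-1)N+i$ with $1\le i\le N$, put*

$$u_{n-1}=J_{r_{n-1}}x_{n-1},\qquad x_n=\alpha_{n-1}u_{n-1}+(1-\alpha_{n-1})T_i^hu_{n-1}.$$

*If $\{\alpha_n\}$ stays in a compact subinterval of $(k,1)$ and $\liminf r_n>0$, then $\{x_n\}$ converges weakly to a common solution.*

In these results a positive $k$ only shifts the admissible interval for $\alpha_n$. This suggests that the new class behaves like the asymptotically nonexpansive one. For the latter, the orbits themselves obey two classical theorems, neither of which needs summability.

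**Theorem 1.2** (Baillon [8], Hirano and Takahashi [9]). *If $C$ is bounded and $T:C\to C$ is asymptotically nonexpansive, then the Cesàro means $\frac1n\sum_{i=0}^{n-1}T^ix$ converge weakly to a fixed point for every $x\in C$.*

**Theorem 1.3** (Opial [10], Bose [11]). *Under the same hypotheses, if $\|T^{n+1}x-T^nx\|\to0$, then $\{T^nx\}$ converges weakly to a fixed point.*

For nonexpansive $T$, Brézis and Browder [12] allowed more general summation methods, and Bruck [13] showed that $T^{n+1}x-T^nx\rightharpoonup0$ suffices in Theorem 1.3.

How much larger, then, is the class (1.2), as measured by the orbits it can produce? We prove the following for every $k\in(0,1)$.

1. In finite dimensions, bounded orbits approach a closed convex set on which some power $T^q$ is an affine isometry (Theorem 3.2).
2. The weak cluster set of a bounded asymptotically regular orbit has diameter at most $\sqrt k$ times that of the orbit. The ratio $\sqrt k/6$ can be reached, so Theorem 1.3 fails (Theorems 3.4 and 4.1). In this example $k_n\to1$ slowly.
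3. For bounded $C$, the Cesàro means converge weakly for the whole class exactly when $C$ is compact. On every noncompact $C$, the projection of an orbit onto the fixed point set can be prescribed freely within a noncompact convex subset, even with $k_n\equiv1$ (Theorem 4.3 and Corollary 4.4). The same mappings make (1.3) diverge for small $\alpha_n$.
4. A sequence of mappings on a bounded closed convex set dilates to the iterates of a mapping with $k_n\equiv1$ exactly when it is uniformly bounded and equi-Lipschitz (Theorem 5.1).

The closest earlier counterexamples, such as those of Genel and Lindenstrauss [14] and Bauschke and Tung [15], concern nonexpansive mappings and disprove only strong convergence. The form of result 3 is modelled on the theorem of Lin and Sternfeld [16] on the Lipschitz fixed point property. Result 1 is a counterpart of the isometric action of nonexpansive semigroups on limit sets [17].

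Several devices below are borrowed. Successive quarter turns in coordinate planes go back to Baillon [18] and Hundal [19]. Composing a shift with a nonlinear map is standard for uniformly Lipschitzian examples; see the account of Baillon's example in [20]. The logarithmic twist is John's [21], and the notion of a power dilation is Sz.-Nagy's [22].

The difficulty specific to (1.1) is that it permits almost no expansion of a difference $x-y$ that the mapping leaves almost unchanged. A shift has many such differences. We overcome this with a retraction onto a cusp, which expands one direction only where it contracts the transversal directions much more.

## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. We write $\omega_w(x_n)$ for the set of weak cluster points of $\{x_n\}$, $F(T)$ for the fixed point set, and $P_K$ for the metric projection onto a closed convex set $K$. A *similarity* is an affine map that multiplies all distances by one positive constant. Conditions (1.1) and (1.2) are invariant under conjugation by similarities. Put

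$$\Delta=\Big\{\lambda\in\ell^2:\lambda_j\ge0,\ \sum_j\lambda_j\le1\Big\}.$$

A Lipschitz curve in $H$ is differentiable almost everywhere and is the integral of its derivative. Two such curves have equal derivatives at almost every parameter where they agree.

**Lemma 2.1** (cf. [1,5]).

(i) *$S:C\to H$ is $k$-strict if and only if $kI+(1-k)S$ is nonexpansive. In that case $F(S)$ is closed and convex.*

(ii) *The iterates of an asymptotically $k$-strict mapping have a common Lipschitz constant.*

(iii) *Let $S:C\to H$ be locally Lipschitz. Suppose that along every segment $x+\tau h$ in $C$, $0\le\tau\le1$, the derivative $h'=\frac{d}{d\tau}S(x+\tau h)$ satisfies*

$$\|h'\|^2\le\|h\|^2+k\|h-h'\|^2 \tag{2.1}$$

*almost everywhere. Then $S$ is $k$-strict.*

**Proof.** We use the identity

$$\|kh+(1-k)h'\|^2-\|h\|^2=(1-k)\big(\|h'\|^2-\|h\|^2-k\|h-h'\|^2\big).$$

It gives (i) directly. Under (1.2) it shows that $kI+(1-k)T^n$ is $k_n$-Lipschitz, so $T^n$ has Lipschitz constant at most $(k_n+k)/(1-k)$. For (iii), integrate $kh+(1-k)h'$ over $[0,1]$ and apply (i). □

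**Lemma 2.2.** *Let $K\subset H$ be nonempty, closed and convex. If all iterates of $T:K\to K$ are $(k/2)$-strict, then all iterates of $TP_K:H\to K$ are $k$-strict.*

**Proof.** We have $(TP_K)^n=T^nP_K$. For $x,y\in H$ put

$$a=(I-P_K)x-(I-P_K)y,\qquad b=(I-T^n)P_Kx-(I-T^n)P_Ky.$$

Since $P_K$ is firmly nonexpansive and $\|b\|^2\le2\|a+b\|^2+2\|a\|^2$,

$$\|T^nP_Kx-T^nP_Ky\|^2\le\|x-y\|^2-\|a\|^2+\tfrac k2\|b\|^2\le\|x-y\|^2+k\|a+b\|^2.\qquad\square$$

**Lemma 2.3.** *If $C$ is bounded and not compact, then some similarity $\ell^2\to H$ maps $\Delta$ into $C$.*

**Proof.** After a translation, $0\in C$ and $C$ contains a weakly null sequence $\{c_j\}$ with $\|c_j\|\ge2\rho>0$. Choosing a subsequence inductively, we arrange that the orthogonal projection of $c_j$ onto the span of its predecessors has norm at most $\rho$ and equals $\sum_{i<j}\varepsilon_{ij}c_i$ with $|\varepsilon_{ij}|\le2^{-i}$. The vectors $v_j=c_j-\sum_{i<j}\varepsilon_{ij}c_i$ are orthogonal, and $\|v_j\|\ge\rho$.

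Put $b=\frac14\sum_{i\ge1}2^{-i}c_i$. Both $b$ and $b+\frac14v_j$ are combinations of the $c_i$ with nonnegative coefficients of sum at most one, so they lie in $C$. The required map is $\lambda\mapsto b+\frac\rho4\sum_j\lambda_jv_j/\|v_j\|$. □

We also need three known results.

**Lemma 2.4** (Mean ergodic theorem [23, §2.1]). *If $V$ is a linear contraction of a Banach space and $\{V^nf\}$ is relatively compact, then $\frac1n\sum_{i<n}V^if$ converges in norm.*

**Lemma 2.5** ([24]). *Let $G$ be a compact Hausdorff abelian group. If some neighbourhood of the identity contains no nontrivial subgroup, then the identity component of $G$ is a finite-dimensional torus of finite index.*

**Lemma 2.6** (Steinhaus; see [25]). *Every regular summability matrix fails to sum some sequence of zeros and ones.*

## 3. Convergence theorems

We begin with the positive results. The first uses only equicontinuity, and its argument is classical.

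**Theorem 3.1.** *If $C$ is compact and $T:C\to C$ is asymptotically $k$-strict, then $\frac1n\sum_{i<n}T^ix$ converges strongly, uniformly in $x\in C$.*

**Proof.** Let $Vf=f\circ T$ on the space of continuous functions $C\to H$. By Lemma 2.1(ii) and the Arzelà–Ascoli theorem, the orbit $\{T^n\}$ of the identity function is relatively compact. Apply Lemma 2.4. □

In finite dimensions, (1.2) forces much more.

**Theorem 3.2.** *Let $\dim H<\infty$, and let $T:C\to C$ be asymptotically $k$-strict with a bounded orbit. Then there are a closed convex set $A\subset C$ with $T(A)=A$, a retraction $E:C\to A$ and an integer $q\ge1$ such that*

(i) *$\|T^nx-T^nEx\|\to0$ for every $x\in C$;*

(ii) *$T^q$ is an affine isometry of $A$.*

**Proof.** *Step 1. The limit group.* By Lemma 2.1(ii), $\{T^n\}$ is relatively compact for locally uniform convergence, and composition is continuous on its closure. The set $G$ of cluster points of this sequence is therefore a nonempty compact commutative semigroup with $TG\subset G$. Each of its elements is $k$-strict.

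Let $g=\lim T^{n_i}$ and $g'=\lim T^{m_i}$ belong to $G$. After passing to subsequences, $m_i-n_i\to\infty$ and $T^{m_i-n_i}\to f\in G$, so $fg=g'$. Hence $G$ is a group. Inversion is continuous by compactness.

Let $E$ be the identity of $G$, and put $A=E(C)=F(E)$. This set is closed and convex by Lemma 2.1(i). The group $G$ acts on $A$ by homeomorphisms, and $T$ agrees on $A$ with $TE\in G$. If $T^{n_i}\to E$, then $T^{n_i}x-T^{n_i}Ex\to0$. The common Lipschitz constant now gives (i).

We may assume that $A$ is not a singleton. Fix a closed ball $B_0\subset A$ of radius $\rho>0$ in the affine hull of $A$. Let $B\subset A$ be any compact $G$-invariant set containing $B_0$. Every compact subset of $A$ lies in such a set. Put $|g|=\max_{x\in B}\|gx-x\|$.

*Step 2. If $|g|\le\rho/20$, then $|g^2|\ge\frac32|g|$.* Let $u=g-I$ on $A$. Applying (1.1) to $g$ at $x,y$ and to $g^{-1}$ at $gx,gy$ gives

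$$\big|\,\|gx-gy\|^2-\|x-y\|^2\big|\le\|u(x)-u(y)\|^2. \tag{3.1}$$

Expanding the first square, we obtain

$$|\langle u(x)-u(y),x-y\rangle|\le\|u(x)-u(y)\|^2,\qquad x,y\in A. \tag{3.2}$$

For $x,y\in B$ and $p\in B_0$,

$$\langle u(x)-u(y),x-p\rangle=\langle u(x)-u(p),x-p\rangle-\langle u(y)-u(p),y-p\rangle-\langle u(y)-u(p),x-y\rangle.$$

By (3.2), this has modulus at most $8|g|^2+2|g|\,\|x-y\|$. Take for $p$ the two ends of a diameter of $B_0$ parallel to $u(x)-u(y)$, and subtract. The result is

$$\rho\|u(x)-u(y)\|\le8|g|^2+2|g|\,\|x-y\|.$$

Now take $y=gx$. Since $g^2x-x=u(gx)+u(x)$, we get $|g^2|\ge2|g|-10|g|^2/\rho$, which proves the claim.

*Step 3. $G$ has no small subgroups.* Suppose that $|g|=0$. For $x\in A$, apply (3.2) with $y$ at the two ends of a diameter of $B_0$ parallel to $u(x)$. This gives $\rho\|u(x)\|\le\|u(x)\|^2$, so $\|u\|$ takes no value in $(0,\rho)$. As $A$ is connected, $u=0$ on $A$, and $g=gE=E$.

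By Step 2, every element of a subgroup contained in $\{|g|<\rho/20\}$ has $|g|=0$, so the subgroup is trivial. By Lemma 2.5, the identity component $G_0$ is a torus of finite index $q$.

*Step 4. $G_0$ acts by isometries.* Put

$$\operatorname{dis}(g)=\max_{x,y\in B}\big|\,\|gx-gy\|^2-\|x-y\|^2\big|.$$

This function is subadditive on $G$, and $\operatorname{dis}(g)\le4|g|^2$ by (3.1).

Each $g\in G_0$ lies on a one-parameter subgroup. Hence there are $g_i\to E$ with $g_0=g$ and $g_{i+1}^2=g_i$. Step 2 gives $|g_i|=O((2/3)^i)$, so

$$\operatorname{dis}(g)\le2^i\operatorname{dis}(g_i)=O\big((8/9)^i\big)\to0.$$

Since $B$ can be taken arbitrarily large, $g$ is an isometry of $A$. An isometry of a convex subset of $H$ is affine. As $(TE)^q\in G_0$, (ii) follows. □

**Remark 3.3.** Let $k>0$. The integer $q$ cannot be bounded, even in the plane. Take the rotation $O$ through $2\pi/q$, with $q$ an odd prime, and put $T=LOL^{-1}$, where $L$ is close to $I$ and is not a multiple of an orthogonal matrix. All iterates of $T$ are $k$-strict, and $T^n$ is an isometry only when $q$ divides $n$.

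Also, the limit in Theorem 3.1 need not be a fixed point. Let $\lambda=(1+k)/(1-k)$, and define $T$ on $[-\lambda,1]$ by $Tx=-\lambda x$ for $x\ge0$ and $Tx=-x/\lambda$ for $x\le0$. Then $T$ is $k$-strict and $T^2=I$. The Cesàro means at $1$ tend to $(1-\lambda)/2$, while $F(T)=\{0\}$.

The next theorem is what remains of Theorem 1.3, to which it reduces when $k=0$.

**Theorem 3.4.** *Let $T:C\to C$ be asymptotically $k$-strict. Suppose that $x_n=T^nx$ is bounded and $\|x_{n+1}-x_n\|\to0$. Then $\omega_w(x_n)\subset F(T)$ and*

$$\operatorname{diam}\omega_w(x_n)\le\sqrt k\,\operatorname{diam}\{x_n:n\ge0\}.$$

**Proof.** The inclusion is the demiclosedness argument of [5], which we recall. Let $x_{n_i}\rightharpoonup p$ and $\|x_{n_i}-p\|\to a$. For fixed $m$ we have $T^mx_{n_i}-x_{n_i}\to0$, so (1.2) gives

$$a^2+\|p-T^mp\|^2\le k_m^2a^2+k\|p-T^mp\|^2.$$

Hence $T^mp\to p$, and $Tp=p$ by continuity.

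Let also $x_{m_j}\rightharpoonup p'$ and $\|x_{m_j}-p'\|\to b$, and let $D$ be the diameter of the orbit. For $m_j>n_i$,

$$\|x_{m_j}-p\|^2\le k_{m_j-n_i}^2\|x_{n_i}-p\|^2+kD^2.$$

Letting $j\to\infty$ and then $i\to\infty$ gives $b^2+\|p-p'\|^2\le a^2+kD^2$. Exchanging $p$ and $p'$ and adding, we obtain $\|p-p'\|^2\le kD^2$. □

## 4. Divergence theorems

We first show that the bound in Theorem 3.4 has the correct order for every $k$.

**Theorem 4.1.** *For every $k\in(0,1)$ there are a bounded closed convex set $C\subset\mathbb R\oplus\ell^2$, an asymptotically $k$-strict mapping $T:C\to C$ and a point $x\in C$ such that*

$$\sup_{y\in C}\|T^{n+1}y-T^ny\|\to0\qquad\text{and}\qquad\operatorname{diam}\omega_w(T^nx)\ge\frac{\sqrt k}{6}\operatorname{diam}C>0.$$

**Proof.** *Step 1. A slowly turning nonexpansive mapping.* Put $\theta_1=10^{-2}$, $\tau_0=0$, and for $j\ge1$

$$\varepsilon_j=10^{-j-2}\theta_j,\qquad\theta_{j+1}=10^{-j-2}\varepsilon_j,\qquad\tau_j=\tau_{j-1}+\frac1{\varepsilon_j},\qquad\sigma_j=\tau_{j-1}+\frac2{\theta_j}.$$

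The numbers $\tau_j,\sigma_j$ are integers, and

$$\tau_j\theta_{j+1}\le2\cdot10^{-j-2},\qquad\sigma_j\le\min\{\tau_j,3/\theta_j\},\qquad\sum_{i>j}\theta_i\le2\theta_{j+1}. \tag{4.1}$$

On the closed positive quarter of the unit disc, let $\rho_j$ keep the radius and replace the polar angle $\varphi$ by $\min\{\varphi+\theta_j,\pi/2\}$. This map is nonexpansive, moves points by at most $\theta_j$, and fixes the points $(0,v)$. The first coordinate of $\rho_j(u,v)$ is $(u\cos\theta_j-v\sin\theta_j)^+\le u$, and the second is at least $v$.

Let $B_+$ be the positive part of the unit ball of $\ell^2$. Define $S:B_+\to B_+$ by three successive operations:

- apply $\rho_j$ to $(y_j,y_{j+1})$ for all odd $j$;
- do the same for all even $j$;
- replace every $y_j$ by $(y_j-\varepsilon_j)^+$.

Then $S$ is nonexpansive. Write $y(n)=S^ny$, and let $Q_j$ be the projection onto the first $j$ coordinates. We claim:

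(a) $Q_jy(n)=0$ for $n\ge\tau_j$.

(b) $\|Q_j(y(n)-y'(n))\|\le\|Q_j(y-y')\|+n\theta_j\|y-y'\|$.

(c) $y_j(n)\le\frac12$ for $n\ge\sigma_j$.

(d) If $y=(1,0,0,\dots)$, then $y_j(n)\ge\frac34$ for $\tau_{j-1}\le n<\tau_{j-1}+1/(10\theta_j)$.

Once the first $j-1$ coordinates vanish, they stay zero, and $y_j$ drops by at least $\varepsilon_j$ per step until it vanishes. This proves (a) by induction.

Only $\rho_j$ links the first $j$ coordinates with the others. The formula for its first coordinate gives (b).

From time $\tau_{j-1}$ on, $S$ acts on the pair $(y_j,y_{j+1})$ as $\rho_j$, with an error at most $\theta_{j+1}+\varepsilon_j+\varepsilon_{j+1}\le2\varepsilon_j$ per step. Moreover, $2/\theta_j$ applications of $\rho_j$ take $(u,v)$ to $(0,\sqrt{u^2+v^2})$. Hence

$$y_j(\sigma_j)\le4\cdot10^{-j-2},\qquad y_{j+1}(\sigma_j)\ge y_j(\tau_{j-1})-4\cdot10^{-j-2}.$$

The first inequality gives (c), since $y_j(n)$ is nonincreasing for $n\ge\tau_{j-1}$. No coordinate $y_i$ ever drops by more than $2\theta_i$ in one step. So the second inequality and (4.1) give

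$$y_{j+1}(\tau_j)\ge y_j(\tau_{j-1})-8\cdot10^{-j-2}.$$

For the orbit in (d) it follows that $y_j(\tau_{j-1})\ge0.99$ for all $j$, and the same bound on the drops gives (d).

*Step 2. The mapping $T$.* Put $\ell=\sqrt k/4$ and $C=[0,\ell]\times B_+$, so that $\operatorname{diam}C<3/2$. For $i!\le j<(i+1)!$, let $c_j=0$ if $i$ is even and $c_j=\ell$ if $i$ is odd. Put $\psi(t)=\ell\min\{1,(3-4t)^+\}$, and let $\Pi_j(z,y)$ be the point of $[c_j-\psi(y_j),c_j+\psi(y_j)]$ nearest to $z$.

The number $\Pi_j(z,y)$ lies between $z$ and $c_j$. It equals $z$ if $y_j\le\frac12$, and $c_j$ if $y_j\ge\frac34$. Being the median of three numbers, it satisfies

$$|\Pi_j(z,y)-\Pi_j(z',y')|\le\max\{|z-z'|,\sqrt k\,|y_j-y_j'|\}. \tag{4.2}$$

With $w_j=\theta_j/j$, define

$$T(z,y)=\Big(z+\sum_jw_j\big(\Pi_j(z,y)-z\big),\ Sy\Big).$$

Since $\sum w_j<1$, this is a Lipschitz self-mapping of $C$. By (a), for $n\ge\tau_J$ every orbit moves by at most $\sum_{j>J}(w_j+\theta_j+\varepsilon_j)$ at step $n$. This proves the first assertion.

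*Step 3. $T$ satisfies (1.2).* Let $J\ge2$ and $\tau_J\le m<\tau_{J+1}$. Take two orbits $(z(n),y(n))$ and $(z'(n),y'(n))$, and put $h=y-y'$ and $\delta_n=|z(n)-z'(n)|$. Let

$$M=\max\big\{\delta_0,\ \sqrt k\,\|Q_Jh\|+\|h\|/J\big\}.$$

Consider the difference between the two values of $\Pi_j$ at time $n$.

- If $n\ge\sigma_j$, it equals $\delta_n$, by (c).
- If $n<\sigma_j$ and $j<J$, then $n\theta_J\le\tau_{J-1}\theta_J\le1/J$. So it is at most $\max\{\delta_n,M\}$, by (4.2) and (b) for $Q_J$.
- If $n<\sigma_j$ and $j\ge J$, it is at most $\delta_n+\|h\|$.

Taking the convex combination that defines $T$, we get

$$\max\{\delta_{n+1},M\}\le\max\{\delta_n,M\}+\|h\|\sum_{j\ge J,\ \sigma_j>n}w_j.$$

By (4.1),

$$\sum_{j\ge J}w_j\min\{\sigma_j,m\}\le\frac3J+\frac3{J+1}+2\tau_{J+1}\theta_{J+2}\le\frac7J.$$

Therefore $\delta_m\le\max\{\delta_0,\sqrt k\,\|Q_Jh\|\}+8\|h\|/J$, and so

$$\delta_m^2+\|y(m)-y'(m)\|^2\le\Big(1+\frac8J\Big)^2(\delta_0^2+\|h\|^2)+k\|Q_Jh\|^2.$$

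By (a), $Q_Jh=Q_J\big((I-S^m)y-(I-S^m)y'\big)$. Thus (1.2) holds with $k_m=1+8/J$. For the finitely many $m<\tau_2$, take for $k_m\ge1$ a Lipschitz constant of $T^m$.

*Step 4. A divergent orbit.* Start at $z=0$, $y=(1,0,0,\dots)$. By (a), $y(n)\rightharpoonup0$.

Consider the times $\tau_{j-1}\le n<\tau_j$. The terms of index below $j$ in the definition of $T$ vanish. The terms of index above $j$ move $z$ by at most $4\cdot10^{-j-2}$ in total, by (4.1). The term of index $j$ never increases $|z-c_j|$, and by (d) it multiplies this distance by $1-w_j$ at least $1/(10\theta_j)$ times. Hence

$$|z(\tau_j)-c_j|\le e^{-1/(10j)}|z(\tau_{j-1})-c_j|+4\cdot10^{-j-2}.$$

On the block $i!\le j<(i+1)!$ the target $c_j$ is constant, and $\sum1/j\ge\log(i+1)$. So both $(0,0)$ and $(\ell,0)$ are weak cluster points of the orbit. Their distance is $\sqrt k/4\ge\frac{\sqrt k}6\operatorname{diam}C$. □

The numbers $k_m-1$ just obtained are not summable. Our second construction gives up asymptotic regularity in norm, but it has $k_n\equiv1$ and is far more flexible.

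Let $H_0$ be a Hilbert space, and put

$$\mathcal H=H_0\oplus\bigoplus_{j\in\mathbb Z}E_j,\qquad E_j=\mathbb R\oplus\mathbb R\oplus H_0.$$

A point $x\in\mathcal H$ has coordinates $z\in H_0$ and $(a_j,b_j,g_j)\in E_j$. Let $e_j$ be the unit vector of the coordinate $a_j$, and let $g^{(j)}$ denote $g\in H_0$ placed in the coordinate $g_j$. Let $P_j$ be the projection onto $E_j$. Let $U$ be the unitary operator that fixes $H_0$ and shifts $E_j$ to $E_{j+1}$.

For each $j$, write

$$x=(1-s_j)e_j+g_j^{(j)}+w_j,\qquad t_j=\|w_j\|,\qquad r_j=\sqrt{s_j^2+t_j^2},$$

where $w_j$ collects all coordinates except $a_j$ and $g_j$. Define

$$K=\big\{x\in\mathcal H:\ a_j\ge0,\ \|g_j\|\le\tfrac18,\ t_j\le\sqrt3\,s_j\ \text{ for all }j\big\}.$$

This set is closed and convex, and $U(K)=K$. Letting $j\to\infty$ shows that $\|x\|\le\sqrt3$ on $K$. Also, $K\cap H_0$ is the closed ball of radius $\sqrt3$ in $H_0$.

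When $H_0=\ell^2$, let $K_+$ be the closed convex set of those $x\in K$ for which all $g_j$ vanish and the remaining scalar coordinates are nonnegative with sum at most $2$.

**Proposition 4.2.** *For each $\kappa\in(0,1)$ there are $\gamma,\delta\in(0,\frac1{100})$ with the following property. Let $f_j:H_0\to H_0$, $j\in\mathbb Z$, be $\gamma$-Lipschitz and bounded in norm by $\gamma$. Put*

$$Y_j(g)=(1-\delta)e_j+g^{(j)}+f_j(g),\qquad\|g\|\le\gamma.$$

*These points lie in $K$, and there is a mapping $T:K\to K$ such that:*

(i) *all iterates of $T$ are $\kappa$-strict, and $F(T)=K\cap H_0$;*

(ii) *$TY_j(g)=Y_{j+1}(g)$;*

(iii) *$T(\alpha v+(1-\alpha)Y_j(0))=Y_{j+1}(0)$ whenever $v\in K$, $P_jv=0$ and $0\le\alpha\le\gamma$;*

(iv) *if $H_0=\ell^2$ and each $f_j$ is a constant belonging to $\gamma\Delta$, then $T(K_+)\subset K_+$.*

**Proof.** Let $\eta\in(0,10^{-3}]$ be small in terms of $\kappa$, as required in Steps 3 and 4. All constants in $O(\cdot)$ are absolute. Put

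$$\rho=\tfrac1{16}e^{-\pi/(3\eta)},\qquad\delta=\rho/8,\qquad\gamma=\tfrac{\delta}{32}e^{-\pi/\eta},\qquad y_j=(1-\delta)e_j.$$

The sets $V_j=\{x\in K:r_j<\frac18\}$ are pairwise disjoint. When working in $V_j$ we drop the index and write $s+\mathrm it=re^{\mathrm i\varphi}$, with $0\le\varphi\le\pi/3$.

If $x\in\mathcal H$ has $r_j<\frac18$ and $\|g_j\|\le\frac18$, then for $i\ne j$

$$t_i\le\|x\|\le\tfrac54<\tfrac78\sqrt3\le\sqrt3\,s_i. \tag{4.3}$$

So at such points the cone conditions with $i\ne j$ hold automatically.

*Step 1. A retraction onto a set with cusps.* For $x\in V_j$ put

$$d=\min\Big\{\varphi,\ \frac{(\varphi-\eta\log(r/\rho))^+}{1+\eta^2}\Big\},\qquad r'=\max\{\delta,re^{\eta d}\},\qquad\varphi'=\varphi-d,$$

with $\varphi=d=0$ when $r=0$. Write $s'+\mathrm it'=r'e^{\mathrm i\varphi'}$ and define

$$Rx=(1-s')e_j+g^{(j)}+\lambda w,\qquad\lambda=t'/t,$$

where the last term is zero if $t=0$. Outside $\bigcup V_j$ put $Rx=x$.

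If $r\ge\frac1{16}$, then $d=0$ and $Rx=x$. If $r<\rho/2$, then $re^{\eta\varphi}\le\rho$, so $d=\varphi$ and $t'=0$. If $d<\varphi$, then $r'=re^{\eta d}$, and since $\cot\ge1/\sqrt3$ on $(0,\pi/3]$,

$$\lambda=e^{\eta d}\,\frac{\sin(\varphi-d)}{\sin\varphi}\le e^{-d/2}. \tag{4.4}$$

In all cases $s'\ge s$, $t'\le t$ and $r\le r'<\frac18$. By (4.3), $R(V_j)\subset V_j$.

At the point $Rx$, either $\varphi'=0$ or $\varphi'\le\eta\log(r'/\rho)$. Hence $R^2=R$. Clearly $RU=UR$.

The pair $(s',t')$ is a locally Lipschitz function of $(s,t)$, and it is constant near $(0,0)$. For unit vectors $\omega,\bar\omega$ and numbers $t,\bar t\ge0$,

$$\|t\omega-\bar t\bar\omega\|^2=(t-\bar t)^2+t\bar t\,\|\omega-\bar\omega\|^2.$$

Together with $t'\le t$, this shows that $R$ is locally Lipschitz on $V_j$. It is the identity off the uniformly separated closed sets $\{r_j\le\frac1{16}\}$, so it is locally Lipschitz on $K$.

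*Step 2. A change of variables near the tips $y_j$.* Let $B_j$ be the open ball in $\mathcal H$ with centre $y_j$ and radius $\delta/4$. On $B_j$ we have $r_j<5\delta/4$. By (4.3), a point of $B_j$ belongs to $K$ exactly when all $a_i\ge0$. We define two bijections of $\mathcal H$, both equal to the identity off $\bigcup B_j$.

Let $\chi$ equal $1$ on $[0,\delta/16]$, vanish on $[\delta/8,\infty)$, and be affine in between. On $B_j$ put

$$\Theta_1x=x+\chi(\|x-y_j\|)f_j(g_j).$$

The map $\Theta_1-I$ has Lipschitz constant at most $16\gamma/\delta+\gamma\le\eta$. So $\Theta_1$ is a bi-Lipschitz bijection. It changes only the coordinate $z$.

Let $\vartheta(u)=\min\{\pi,\eta\log^+(\delta/(8u))\}$, with $\vartheta(0)=\pi$. This function equals $\pi$ on $[0,4\gamma]$ and vanishes on $[\delta/8,\infty)$. On $B_j$, let $\Theta_2$ multiply the complex number

$$\zeta=(s_j-\delta)+\mathrm ib_j$$

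by $e^{\mathrm i\vartheta(\|x-y_j\|)}$ and keep the other coordinates. It preserves $\|x-y_j\|$, and its inverse is obtained by changing the sign of $\vartheta$.

Both maps carry each $B_j$ onto itself and $K$ onto itself. Put $\Theta=\Theta_1\Theta_2$.

We have $|u\vartheta'(u)|\le\eta$ and $|\zeta|\le\|x-y_j\|$. Therefore $\Theta^{\pm1}$ acts on the velocity $h$ of a Lipschitz curve in $V_j$ as a rotation of the $(a_j,b_j)$-plane, up to an error of norm at most $4\eta\|h\|$. The new velocity $\tilde h$ thus satisfies, almost everywhere,

$$\|\tilde h\|\le(1+4\eta)\|h\|,\qquad\|P_j\tilde h\|\le\|P_jh\|+4\eta\|h\|. \tag{4.5}$$

Define $T=\Theta UR\Theta^{-1}$. By Step 1,

$$T^m=\Theta U^mR\Theta^{-1},\qquad m\ge1.$$

Fix $m$ and a segment in $K$ with velocity $h$, and let $h'$ be the velocity of its image under $T^m$. By Lemma 2.1(iii), it suffices to prove almost everywhere that

$$\|h'\|^2\le\|h\|^2+\kappa\|h-h'\|^2. \tag{4.6}$$

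The set $K$ is covered by the relatively open sets

$$W_j=\{r_j<\rho/2\},\qquad V_j'=\{\rho/4<r_j<\tfrac18\},\qquad V_\infty=\{r_j>\tfrac1{16}\text{ for all }j\}.$$

On $V_\infty$ we have $T^m=U^m$, and (4.6) is clear. On $V_j'$ we have $T^m=U^mR$, because $r'\ge r>2\delta$.

*Step 3. Inequality (4.6) on $W_j$.* In this step $s,g,w,r,\varphi$ refer to $\tilde x=\Theta^{-1}x\in W_j$. Let $\tilde h$ be its velocity, and denote derivatives by dots. We have

$$R\tilde x=(1-r')e_j+g^{(j)},\qquad r'=\max\{\delta,re^{\eta\varphi}\}.$$

Hence $T^mx\in H_0\oplus E_{j+m}$. It follows that $P_jh'=0$, and so

$$\|h-h'\|\ge\|P_jh\|. \tag{4.7}$$

Almost everywhere, $\dot r'$ equals $0$ or $e^{\eta\varphi}(\dot r+\eta r\dot\varphi)$. In either case

$$|\dot r'|\le|\dot s|\cos\varphi+\|\dot w\|\sin\varphi+O(\eta)\|\tilde h\|.$$

Since $\cos^2\varphi\ge\frac14$, the Cauchy–Schwarz inequality gives

$$\begin{aligned}\big(|\dot s|\cos\varphi+\|\dot w\|\sin\varphi\big)^2&\le\Big(\frac{\cos^2\varphi}{1+\kappa}+\sin^2\varphi\Big)\big((1+\kappa)\dot s^2+\|\dot w\|^2\big)\\&\le\Big(1-\frac\kappa8\Big)\big((1+\kappa)\dot s^2+\|\dot w\|^2\big).\end{aligned}$$

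Also $1\le(1-\kappa/8)(1+\kappa)$. Consequently

$$(\dot r')^2+\|\dot g\|^2\le\Big(1-\frac\kappa8\Big)\big(\|\tilde h\|^2+\kappa\|P_j\tilde h\|^2\big)+O(\eta)\|\tilde h\|^2.$$

Applying (4.5) to $\Theta$ and to $\Theta^{-1}$, we obtain

$$\|h'\|^2\le\Big(1-\frac\kappa8\Big)\big(\|h\|^2+\kappa\|P_jh\|^2\big)+O(\eta)\|h\|^2.$$

With (4.7), this proves (4.6) when $\eta/\kappa$ is small enough.

*Step 4. Inequality (4.6) on $V_j'$.* At almost every parameter where $d=0$, we have $h'=U^mh$. Where $d=\varphi$, the curve $Rx$ agrees with $(1-re^{\eta\varphi})e_j+g^{(j)}$, so Step 3 applies almost everywhere, with the identity in place of $\Theta$. There remains the open set where $0<d<\varphi$.

On it, put $\omega=w/t$ and write $\dot w=\dot t\,\omega+v$ with $v\perp\omega$. Let $\beta=\arctan\eta$ and

$$\xi=\frac{\dot r+\eta r\dot\varphi}{\sqrt{1+\eta^2}},\qquad\nu=\frac{r\dot\varphi-\eta\dot r}{\sqrt{1+\eta^2}}.$$

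Differentiating the formulas of Step 1 gives

$$\frac{\dot r'}{r'}=\frac{\dot r/r+\eta\dot\varphi}{1+\eta^2},\qquad\dot\varphi'=\eta\,\frac{\dot r'}{r'}.$$

Hence

$$\dot s+\mathrm i\dot t=e^{\mathrm i(\varphi+\beta)}(\xi+\mathrm i\nu),\qquad\dot s'+\mathrm i\dot t'=e^{\eta d}e^{\mathrm i(\varphi'+\beta)}\xi, \tag{4.8}$$

while

$$h=-\dot se_j+\dot g^{(j)}+\dot t\,\omega+v,\qquad h'=U^m\big(-\dot s'e_j+\dot g^{(j)}+\dot t'\omega+\lambda v\big).$$

By (4.4) and $d\le\pi/3$,

$$\|h'\|^2-\|h\|^2=(e^{2\eta d}-1)\xi^2-\nu^2-(1-\lambda^2)\|v\|^2\le3\eta d\,\xi^2-\nu^2-\frac d2\|v\|^2. \tag{4.9}$$

If the right side is not positive, (4.6) holds. Otherwise

$$\nu^2\le4\eta\xi^2,\qquad\|v\|^2\le6\eta\xi^2,$$

and we may assume $\xi>0$ by reversing the segment.

We compare the $a_j$-coordinates of $h$ and $h'$. By (4.8), that of $h$ is

$$-\dot s\le-\xi\cos(\varphi+\beta)+|\nu|\le-0.49\,\xi+|\nu|.$$

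That of $h'$ is the $a_{j-m}$-coordinate of $\dot t'\omega+\lambda v$. It is at least $-\|v\|$, because $\dot t'\ge0$ by (4.8) and $a_{j-m}\ge0$ on $K$. Thus

$$\|h-h'\|\ge\big(0.49-2\sqrt\eta-\sqrt{6\eta}\big)\xi\ge\xi/3.$$

Now (4.9) gives $\|h'\|^2-\|h\|^2\le4\eta\xi^2\le36\eta\|h-h'\|^2$. This is (4.6) once $36\eta\le\kappa$. So all iterates of $T$ are $\kappa$-strict.

*Step 5. Fixed points and orbits.* If $UR\tilde x=\tilde x$, then $R\tilde x=\tilde x$, and so $U\tilde x=\tilde x$. This means that $\tilde x\in H_0$. Since $R$ and $\Theta$ fix $K\cap H_0$ pointwise, (i) follows.

For $\|g\|\le\gamma$, the point $y_j+g^{(j)}$ lies in $K$, is fixed by $R$, and is mapped to $Y_j(g)$ by $\Theta$. This gives $Y_j(g)\in K$ and (ii).

For (iii), let $x=\alpha v+(1-\alpha)Y_j(0)$ and $p=y_j+\alpha(v-Y_j(0))$. Then $\|p-y_j\|\le4\gamma$ and $\Theta_1p=x$. At $p$ we have $\zeta=\alpha(1-\delta)$, and $\Theta_2^{-1}$ reverses its sign. So the point $\Theta^{-1}x$ has

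$$g_j=0,\qquad s=\delta-\alpha(1-\delta),\qquad t=\alpha\|v-f_j(0)\|\le2\alpha.$$

Put $\varepsilon=\alpha/\delta\le\frac1{100}$. Then $s\le\delta(1-\varepsilon/2)$ and $\varphi\le t/s\le4\varepsilon$, whence

$$re^{\eta\varphi}\le\delta\exp\big(-\varepsilon/2+8\varepsilon^2+4\eta\varepsilon\big)\le\delta.$$

Therefore $R\Theta^{-1}x=y_j$, which proves (iii).

For (iv), let $x\in K_+$. If $x\notin\bigcup W_j$, then $Tx=URx$, and $R$ keeps every coordinate nonnegative without increasing it. If $x\in W_j$, then $Tx=\Theta((1-r')e_{j+1})$ with $r'\ge\delta$. Here $\zeta=r'-\delta\ge0$ is rotated through an angle in $[0,\pi]$. So the only possibly nonzero coordinates of $Tx$ are

$$a_{j+1}\in[0,1],\qquad b_{j+1}\in[0,\delta/4],\qquad z\in\gamma\Delta.$$

In both cases $Tx\in K_+$. □

We can now place this model inside any noncompact set.

**Theorem 4.3.** *For each $k\in(0,1)$ there is $\gamma\in(0,\frac1{100})$ with the following property. Every bounded, closed, convex, noncompact set $C\subset H$ has a noncompact closed convex subset $C_0$ such that, for every sequence $\{z_n\}_{n\ge0}\subset C_0$, there are $T:C\to C$ and $x\in C$ satisfying:*

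(a) *All iterates of $T$ are $k$-strict, and $C_0\subset F(T)$.*

(b) *The vectors $T^nx-z_n$ have equal norms and are orthogonal to each other and to $F(T)-F(T)$. In particular,*

$$P_{F(T)}T^nx=z_n\quad(n\ge0),\qquad T^nx-z_n\rightharpoonup0.$$

(c) *For all $\{\alpha_n\}\subset[0,\gamma]$, the iteration (1.3) with $x_0=x$ satisfies $T^nx_{n-1}=T^{n(n+1)/2}x$.*

**Proof.** Take $\gamma,\delta$ from Proposition 4.2 with $\kappa=k/2$, and let $H_0=\ell^2$. The set $K_+$ lies in an isometric copy of $2\Delta$. By Lemma 2.3, a similarity identifies $K_+$ with a closed convex subset of $C$. Under this identification put $C_0=\gamma\Delta\subset K_+\cap H_0$.

Apply the proposition with $f_n\equiv z_n$ for $n\ge0$ and $f_n\equiv0$ for $n<0$, and call the resulting mapping $T_0$. By (iv), $T=T_0P_{K_+}$ maps $C$ into $K_+$, and $F(T)=K_+\cap H_0$. Lemma 2.2 gives (a).

Write $Y_n=Y_n(0)=(1-\delta)e_n+z_n\in K_+$, and put $x=Y_0$. Then $T^nx=Y_n$, which gives (b).

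For (c), put $j_n=n(n+1)/2$. Suppose that $x_{n-1}\in\operatorname{conv}\{Y_0,\dots,Y_{j_{n-1}}\}$ and $T^nx_{n-1}=Y_{j_n}$, as holds for $n=1$. Then

$$x_n=\alpha_{n-1}x_{n-1}+(1-\alpha_{n-1})Y_{j_n},\qquad P_{j_n}x_{n-1}=0.$$

Parts (iii) and (ii) of the proposition give $T^{n+1}x_n=Y_{j_n+n+1}=Y_{j_{n+1}}$, and the induction continues. □

**Corollary 4.4.** *Let $0<k<1$, and let $C$ be bounded. The following are equivalent.*

(i) *$C$ is compact.*

(ii) *For every asymptotically $k$-strict $T:C\to C$, the Cesàro means of every orbit converge strongly.*

(iii) *For every $T:C\to C$ all of whose iterates are $k$-strict, the Cesàro means of every orbit converge weakly.*

*If $C$ is not compact, (iii) fails for an orbit with $T^{n+1}x-T^nx\rightharpoonup0$ and $\omega_w(T^nx)\subset F(T)$. It also fails when the Cesàro method is replaced by any given regular summability matrix.*

**Proof.** Theorem 3.1 gives (i)⇒(ii), and (ii)⇒(iii) is clear.

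Suppose that $C$ is not compact. Choose $p\ne p'$ in $C_0$, and apply Theorem 4.3 to $z_n=p+c_n(p'-p)$ with $c_n=\sin^2(\log\log(n+3))$. We have

$$c_{n+1}-c_n\to0,\qquad\frac1n\sum_{i<n}c_i-c_n\to0,$$

and every point of $[0,1]$ is a cluster point of $\{c_n\}$. By (b), $T^{n+1}x-T^nx\rightharpoonup0$, and both the orbit and its Cesàro means have the segment $[p,p']\subset F(T)$ as their weak cluster set.

For a regular matrix, take $\{c_n\}$ from Lemma 2.6 instead, and pair the transformed orbit with $p'-p$. □

**Corollary 4.5.** *Let $k$, $\gamma$ and $C$ be as in Theorem 4.3. There are a mapping $T:C\to C$, all of whose iterates are $k$-strict, and a point $x_0\in C$ such that $F(T)\ne\emptyset$ and (1.3) fails to converge weakly for every choice of $\{\alpha_n\}\subset[0,\gamma]$.*

**Proof.** Choose $p\ne p'$ in $C_0$ and $z_j\in\{p,p'\}$ so that $z_{n(n+1)/2}$ alternates between the two points. Put

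$$\Lambda(y)=\frac{\langle y-p,p'-p\rangle}{\|p'-p\|^2}.$$

By Theorem 4.3(b) and (c), $\Lambda(T^nx_{n-1})$ alternates between $0$ and $1$, and $\Lambda(x_n)\in[0,1]$. So $\Lambda(x_n)$ is alternately at most $\gamma$ and at least $1-\gamma$. □

**Remark 4.6.** For no $k>0$ can the interval $(k,1)$ in Theorem 1.1 be replaced by $(0,1)$, even with one mapping, the zero bifunction and $k_n\equiv1$. The usual example for strict pseudo-contractions, $-\frac{1+k}{1-k}I$, does not show this, because its iterates violate (1.2).

Two questions are left open. We do not decide the behaviour of (1.3) for constant $\alpha_n\in(\gamma,k]$. We also do not know whether the example of Theorem 4.1 can be made to satisfy $\sum(k_n-1)<\infty$.

## 5. A dilation theorem for asymptotically k-strict pseudo-contractions

The coordinates $g_j$ in Proposition 4.2 remember the starting point. They allow us to prescribe a whole family of orbits at once.

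**Theorem 5.1.** *Let $0<k<1$. Let $D$ be a nonempty bounded closed convex subset of a Hilbert space $H_0$, and let $S_n:D\to H_0$, $n\ge1$. The following are equivalent.*

(i) *The mappings $S_n$ are uniformly bounded and have a common Lipschitz constant.*

(ii) *There are a Hilbert space $\mathcal H\supset H_0$, a similarity $\iota:H_0\to\mathcal H$ with $P_{H_0}\iota=I$, and a mapping $T:\mathcal H\to\mathcal H$ with bounded range, all of whose iterates are $k$-strict, such that*

$$S_nx=P_{H_0}T^n\iota x,\qquad x\in D,\ n\ge1.$$

*In (ii) one can also arrange that $F(T)$ is a closed ball of $H_0$ containing every $S_nx$, and that $T^n\iota x-S_nx\rightharpoonup0$ for each $x\in D$.*

**Proof.** The implication (ii)⇒(i) follows from Lemma 2.1(ii).

Assume (i), and put $S_0=I$. Choose $M\ge1$ that bounds the norms and the Lipschitz constants of all $S_n$, $n\ge0$, on $D$. Take $\gamma,\delta$ from Proposition 4.2 with $\kappa=k/2$, and put $\mu=\gamma/M$. Define

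$$f_n(g)=\mu^2S_nP_D(g/\mu)\quad(n\ge0),\qquad f_n=0\quad(n<0).$$

These mappings are $\gamma$-Lipschitz and bounded in norm by $\gamma$. Let $T_0:K\to K$ be the mapping given by the proposition, and set

$$Ty=\mu^{-2}T_0P_K(\mu^2y),\qquad\iota x=\mu^{-2}(1-\delta)e_0+\mu^{-1}x^{(0)}+x.$$

Then $\iota$ is a similarity with $P_{H_0}\iota=I$. The mapping $T$ has bounded range, and its iterates are $k$-strict by Lemma 2.2. Its fixed point set is the ball of radius $\sqrt3\,\mu^{-2}\ge M$ in $H_0$.

For $x\in D$ we have $\iota x=\mu^{-2}Y_0(\mu x)$. Hence Proposition 4.2(ii) gives

$$T^n\iota x=\mu^{-2}(1-\delta)e_n+\mu^{-1}x^{(n)}+S_nx.$$

The first two terms lie in $E_n$ and have norm independent of $n$. All the assertions follow. □

**Remark 5.2.** Taking $S_n=S^n$ shows that every uniformly Lipschitzian mapping $S:D\to D$ has a power dilation $S^n=P_{H_0}T^n\iota$ in which all iterates of $T$ are $k$-strict. This holds however large the Lipschitz constant of $S$ is, however small $k>0$ is, and even if $S$ has no fixed point. Theorem 5.1 is false for $k=0$, since Theorem 1.2 would then force the Cesàro means of $\{S_nx\}$ to converge weakly.
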